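# The Logarithmic Cost of Sybils: Near-Optimality of Scrip in Large Systems with Continuous Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of sybils in scrip systems fix a system and ask what the attack does to it. This leaves open how much of the damage is unavoidable, and whether loans, reputations, or some other design would do better. We answer both questions for large open systems. Agents stay for a geometric number of rounds with mean $T$, and their private values and costs are drawn afresh each round from a positive Lipschitz density. If an additional identity costs $K$, then the best approximate equilibrium of the best mechanism without real money loses
$$C\ln\Bigl(1+\frac{T}{(1+K)^2}\Bigr)+O(1)$$
units of utility per lifetime, for an explicit constant $C$. Different types of agents are weighted at competitive prices, which we assume to be regular and interior when there are several services. The bound is attained by a scrip system with fixed prices, interest, and an overdraft, so no other mechanism beats scrip by more than an additive constant. With one service, this system needs no knowledge of the distributions. In that case, agents of one type who arrive, depart, and act together divide the logarithmic loss among themselves, while the effect on everyone else vanishes in a large population.

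## 1 Introduction

A peer-to-peer system has to persuade its users to work for one another, usually without paying them real money. A common solution is scrip, which users earn by providing service and spend to receive it. But a designer who keeps accounts could also keep reputations, extend credit, put newcomers on probation, or demand proofs of work. Any such design must cope with *sybils* [7]: a user can hold several identities, and can discard one that has become a burden.

Kash, Friedman, and Halpern [12, 13] analyzed sybils and collusion in a scrip system with a fixed price and money supply. They found that sybils usually lower welfare, and that colluders gain largely by lending to each other. They suggested making identities moderately costly and adding loans, while noting that a borrower could escape his debts by *whitewashing*, that is, by starting over under a new name. Their results raise three questions. How much welfare must be lost to sybils? How much can safely be lent? And is scrip the right tool at all?

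Earlier answers treat either cheap identities or private values. Friedman and Resnick [9] showed that, in a repeated prisoner's dilemma with cheap pseudonyms, it is nearly optimal to make newcomers pay dues on entry. Later work examines particular families of reputation schemes under whitewashing [8, 20]. In these models there is no need to learn how much an agent values service today. When values are private but identities are fixed, artificial currencies approach efficiency [10]. With smooth distributions, the best mechanisms lose $\Theta(1)$ in total over an effective horizon of $T$ rounds, as shown by Balseiro, Gurkan, and Sun [2] for two agents and by Blanchard and Jaillet [3] in general. Those mechanisms can hold an agent to his past. Token systems for anonymous agents are also known to approach efficiency [18], but to our knowledge none has been shown to be optimal against sybils among all mechanisms.

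We determine the combined cost of private values and cheap identities, up to an additive constant. Our agents have a common expected lifetime $T$, depart without warning, and have smoothly distributed values that are independent across rounds. The population is at least $T^9$, and equilibria may have error $T^{-2}$. Section 2 gives the full assumptions. When identities are free, every mechanism loses at least $C\ln T-O(1)$ per lifetime (Theorem 1). The mechanism may be randomized, may change over time, may use everything it has ever observed, and may know the distributions. A scrip system loses at most $C\ln T+O(1)$, with the same $C$ (Theorems 2 and 3).

For example, suppose that in each round an agent has a value for receiving a service and a cost of providing it, both uniform on $[0,1]$ and independent. The best achievable lifetime utility is $T/4-O(1)$ with unforgeable identities. With free identities it is
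$$\frac T4-\frac18\ln T+O(1).$$

The loss grows because an agent reveals his values only if his future depends on what he reports. His standing therefore moves like a random walk. Whitewashing forces the mechanism to keep this walk above the standing of a newcomer, and doing so costs about the same amount at every time scale from one round to a lifetime.

The results also settle the value of loans in this model. With free identities, no form of credit improves on a system without borrowing by more than a constant. If an additional identity costs $K$, an overdraft proportional to $\min(K,\sqrt T)$ captures all but a constant of the possible gain. Finally, with one service, a group of like agents who arrive, depart, and act together bears the logarithmic loss only once (Corollary 1).

Kocherlakota [14] showed that a complete record of the past can do whatever money can. Our results give an approximate converse for open systems. Related equivalences hold when agents can store goods secretly [6], and when debt must be self-enforcing [11]. Phelan [16] studied contracts that a privately informed agent can abandon for new ones, which is essentially our whitewashing constraint.

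Several of our tools are borrowed. We track promised utility as in [17, 2, 3], and use the fact that few agents can be influential in a large population [1]. Paying interest out of the balances of those who depart is the annuity of Yaari [19] and Blanchard [4]. Logarithmic losses arise for a related reason, without incentives, in online knapsack and multisecretary problems [15, 5].

## 2 Model

There are $m$ services and $n$ *seats*, each holding one agent. The system runs in rounds $0,1,2,\dots$. After each round, each agent departs with probability $r=1/T$, independently and without warning, and a newcomer takes his seat. Let $\delta=1-r$. Each agent has a private *type* from a finite set, independently equal to $\tau$ with probability $f_\tau>0$. A type specifies

- a list of $d$ *items*, each either a *need* for one unit of some service or a *job* of providing one unit of some service, with at least one need and one job; and
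- a positive Lipschitz density on $[0,1]^d$.

In each round an agent privately draws $v$ from his density, independently of everything else. Here $v_j$ is the value of need $j$ or the cost of job $j$. Service is divisible and cannot be stored, and an agent may use his own work for his own needs.

An agent's *outcome* in a round is a vector $x\in[0,1]^d$, where $x_j$ is the fraction of job $j$ that he does or the fraction of need $j$ that goes unmet. Let $x^0$ be the outcome in which nothing happens, which is 1 on needs and 0 on jobs. His utility is
$$u(x,v)=-v\cdot(x-x^0).$$
His *net supply* of a service is the sum of $x_j-x^0_j$ over its items.

Agents interact only through a *mechanism*, using *accounts*. The agents of round 0, the *founders*, begin with one account each. A later agent gets his first account free. Each additional account costs $K\in[0,\infty]$ and can be opened at any time. Accounts have independent uniformly random names in $[0,1]$. A departing agent's accounts simply fall silent, and an agent who stays may let his accounts fall silent too.

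In each round the mechanism runs an arbitrary finite protocol with the accounts. It may exchange and publish messages, ask for work, hand out service, and ask that utility be burnt, for instance by solving puzzles. It sees everything that accounts do, but not their owners or seats. In no round can it hand out more of a service than was provided. All rules and strategies are measurable.

An agent's *payoff* is his expected total utility, less his spending on accounts and burning. A *profile* gives a possibly randomized strategy for each type and round of entry. To keep payoffs bounded, we require that strategies in a profile spend at most $dT$ in a round, which is as much as a whole lifetime can be worth in expectation.

**Definition 1.** A profile is an *$\epsilon$-equilibrium* if, for every type and round of entry, no other strategy, using any number of accounts, increases the agent's payoff by more than $\epsilon$.

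Our benchmark is a competitive market. Given positive service prices $\pi=(\pi_1,\dots,\pi_m)$, let $q_j$ be the price of the service in item $j$. The *earnings* from outcome $x$ are $\xi(x)=q\cdot(x-x^0)$. An agent who values a dollar at $p$ would use the *threshold rule* $x^p(v)_j=\mathbf 1\{v_j<pq_j\}$. For each type there is a unique $p=p_\tau(\pi)$ at which expected earnings are zero. Write $x^*$ for this rule, $u^*_\tau(\pi)$ for its expected utility, and $z_\tau(\pi)\in\mathbb R^m$ for its expected net supply. Let $z=\sum_\tau f_\tau z_\tau$.

**Definition 2.** Prices $\pi^*$ are *regular* if $z(\pi^*)=0$, every threshold $p_\tau q_j$ is less than 1, and the Jacobian of $(z_1,\dots,z_{m-1})$ with respect to $(\pi_1,\dots,\pi_{m-1})$ is nonsingular at $\pi^*$.

We assume throughout that regular prices exist, and fix them. With one service this is automatic, and we take $\pi^*=1$. If $\varphi_j$ is the density of $v_j$, define
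$$\sigma_\tau^2=\operatorname{Var}\xi(x^*(v)),\qquad \kappa_\tau=\sum_j q_j^2\,\varphi_j(p_\tau q_j),\qquad C_\tau=\frac{\sigma_\tau^2}{2\kappa_\tau}.$$
All three are positive. The first measures the noise in an agent's earnings, and the second measures how strongly his earnings respond to his threshold.

We compare types at the exchange rates $p_\tau(\pi^*)$. Let $\omega_\tau$ be proportional to $f_\tau/p_\tau(\pi^*)$, with $\sum_\tau\omega_\tau=1$. The *welfare* of a profile is the limit superior, as $S\to\infty$, of the $\omega$-weighted payoff averaged over entry rounds $1,\dots,S$. With one type this is just the average lifetime payoff. Put
$$u^*=\sum_\tau\omega_\tau u^*_\tau(\pi^*),\qquad C=\sum_\tau\omega_\tau C_\tau(\pi^*),\qquad \Lambda=\ln\Bigl(1+\frac{T}{(1+K)^2}\Bigr).$$
Ignoring incentives, the best welfare in a large population is $Tu^*$.

Constants in $O(\cdot)$, and positive constants written $c$, depend only on the types, $f$, and $\pi^*$. They do not depend on $T$, $K$, $n$, or the mechanism, and they are uniform over $\pi$ in a small neighborhood of $\pi^*$. "Large $T$" means larger than such a constant. When a type is fixed we write $p,\sigma,\kappa$ without subscripts.

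The model differs from that of [12] in two main ways. Discounting comes from turnover, so there are real newcomers for a whitewasher to hide among. Also, values and costs vary continuously, so there is always something to learn about who should work. Our theorems do not cover the fixed values and costs of [12].

## 3 Sybils

In this section we bound the welfare of every mechanism. We need only two deviations: an agent can behave as if he had a different draw, or he can start over. Both can be expressed in terms of what happens to one agent as a function of his own draws.

Fix a type. The *waste* of outcome $x$ at draw $v$ is
$$\lambda(x,v)=\sum_j|v_j-pq_j|\,|x_j-x_j^*(v)|=\sum_j(v_j-pq_j)(x_j-x_j^*(v)).$$
It lies in $[0,d]$ and satisfies
$$u(x,v)+p\xi(x)=u(x^*(v),v)+p\xi(x^*(v))-\lambda(x,v).\tag{1}$$
For a rule $x(v)$, let $\ell=E\lambda(x(v),v)$ and $b=E\xi(x(v))$. Let $\rho=E\sum_jq_jx^*_j(1-x_j)$ be the efficient earnings that the rule forgoes. Then
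$$Eu=u_\tau^*-\ell-pb,\qquad b\ge-\rho,\qquad E\sum_jq_j|x_j-x_j^*|=b+2\rho.\tag{2}$$

A *plan* gives an outcome $x_t(h,v)\in[0,1]^d$ and an expense $k_t(h,v)\in[0,dT]$ for each age $t\ge0$, history $h=(v_0,\dots,v_{t-1})$, and current draw $v$. Let
$$W_t(h)=E\Bigl[\sum_{i\ge t}\delta^{i-t}\bigl(u(x_i,v_i)-k_i\bigr)\Bigm| h\Bigr],\qquad w_t(h,v)=\delta W_{t+1}(h,v)-k_t(h,v).$$
Write $\ell_t,b_t,\rho_t$ for the quantities of the rule $x_t(h,\cdot)$, and put
$$L=\sum_t\delta^tE(\ell_t+k_t),\qquad B=\sum_t\delta^tEb_t,\qquad M=\sum_t\delta^tE\rho_t.$$
By (2), $B\ge-M$ and
$$W_0=Tu_\tau^*-L-pB.\tag{3}$$
The *regret* $R_t(h,v)$ is the essential supremum over $v'$ of $u(x_t(h,v'),v)+w_t(h,v')$, less the value of this expression at $v'=v$.

**Definition 3.** A plan is *admissible* if, for all $t\le\bar t=\lceil T\ln T\rceil$,
$$\delta^tER_t\le T^{-4/3}\qquad\text{and}\qquad\delta^tE(W_0-K-W_t)_+\le T^{-4/3}.$$

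Our main technical result, Lemma 3 in the appendix, is that every admissible plan satisfies
$$L\ge C_\tau\Lambda+cM^2/T-O(1).\tag{4}$$
To apply it we must deal with the possibility that a mechanism deters whitewashing by punishing all newcomers whenever a debtor disappears. In a large population this cannot work, because debtors disappear all the time.

**Theorem 1.** *In the model of Section 2, let $T$ be large, $n\ge T^9$, and $K\in[0,\infty]$. Every $T^{-2}$-equilibrium of every mechanism has welfare at most $Tu^*-C\Lambda+O(1)$.*

*Proof.* Use prices $\pi^*$. Fix a type $\tau$ and a number $S$ that is large compared with $T$. Consider an agent of type $\tau$ who takes seat 1 in round $s\ge1$. His expected outcome and spending at age $t$, when he is still present and has prescribed draws $v_0,\dots,v_t$, form a plan. Since $u$ is affine in $x$, its value $W_0^s$ is his payoff.

We show that the average of these plans over $s=1,\dots,S$ is admissible. Each deviation below is available for every $s$, so its average gain is at most $T^{-2}$.

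First, at age $t$ the agent can sample many independent draws $v'$, choose the one that is best for him according to the average plan, and behave from then on as if he had drawn it. As the number of samples grows, the average gain tends to $\delta^tER_t$. This gives the first condition.

For the second condition, which is trivial if $K=\infty$ or $t=0$, fix $s$ and $t\ge1$. Let $\zeta_i$ list all the random choices made for seat $i$ before round $s+t$: types, draws, departures, private coins, and account names. Let it also record whether the seat receives a newcomer in round $s+t$, and his type. The $\zeta_i$ are independent and identically distributed.

Given $\zeta=(\zeta_1,\dots,\zeta_n)$, all type-$\tau$ newcomers of round $s+t$ have the same payoff, because exchanging the futures of their seats changes nothing that anyone observes. Call it $U(\zeta)$, with $U=0$ if there are none. The function $U$ is symmetric and $|U|=O(T^2)$. The variables $E[U\mid\zeta_i]-EU$ are projections of $U$ on orthogonal subspaces. Hence $\phi=E[U\mid\zeta_1]$ has variance $O(T^4/n)$.

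Let $F$ be the event that seat 1 receives a type-$\tau$ newcomer in round $s+t$. Since $E[\phi\mid F]=W_0^{s+t}$,
$$E\bigl[(\phi-W_0^{s+t})^2\mathbf 1_F\bigr]\le\operatorname{Var}\phi=O(T^4/n).$$
Let $F'\subseteq F$ be the event that, in addition, the previous occupant had type $\tau$ and entered in round $s$. It has probability $(rf_\tau)^2\delta^{t-1}$, so by Cauchy–Schwarz
$$\delta^t\,E\bigl[|\phi-W_0^{s+t}|\bigm|F'\bigr]=O(T^3/\sqrt n)=O(T^{-3/2}).$$

Suppose the agent lets his accounts fall silent just before age $t$, pays $K$, and follows the strategy of a newcomer with fresh coins. Play is then distributed exactly as under $F'$. Given his history $h$, his remaining payoff is $E[\phi\mid F',h]-K$. Let him do this when $W_t(h)<W_0-K$ in the average plan. The average of $W_0^{s+t}$ over $s$ is $W_0+O(tT^2/S)$, so
$$\delta^tE(W_0-K-W_t)_+\le T^{-2}+O(T^{-3/2})+O(tT^2/S)\le T^{-4/3}$$
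for $t\le\bar t$. The average plan is therefore admissible. By (3) and (4), the average payoff of type $\tau$ is at most $Tu^*_\tau-C_\tau\Lambda-p_\tau B_\tau+O(1)$.

Finally, total earnings are nonnegative in every round. Sum them over rounds $0,\dots,S$. In expectation the founders contribute $O(nT)$, and the entrants of rounds $1,\dots,S$ earn $O(nT)$ in absolute value after round $S$. Thus $nrS\sum_\tau f_\tau B_\tau\ge-O(nT)$. Since $\omega_\tau p_\tau$ is proportional to $f_\tau$, weighting the bounds by $\omega_\tau$ and letting $S\to\infty$ gives the result. ∎

The cost $K$ in the theorem is one that an honest newcomer does not pay, such as the price of a second phone number. A puzzle that everyone must solve on entry is part of the mechanism, and the theorem shows that it cannot remove the logarithmic loss.

## 4 Scrip and Loans

We now show that scrip meets this bound. Given prices $\pi$, let $\pi_{\min}$ be the lowest price and put
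$$K'=\tfrac13\min(K,\sqrt T),\qquad D=\pi_{\min}K'.$$

**Definition 4.** The *scrip system with prices $\pi$* has the following rules.

- A new account has balance 0. The founders' initial accounts have balance $-D$.
- In each round an account may deliver work and place orders. It is credited and debited at prices $\pi$. If its balance is then below $-\delta D$, it is closed and its orders are void.
- Orders are filled from the work delivered. A shortage is shared in proportion to orders, with no refund, and a surplus is discarded.
- Between rounds, every balance is multiplied by $1/\delta$.

Thus $D$ is an overdraft limit, and there is no borrowing when $K=0$. The system buys all work that is offered. This removes the lottery among volunteers that sybils exploit in [12].

Call an account's balance plus $D$ its *funds*. An agent with one account and funds $Y\ge0$, whose orders are always filled, faces the decision problem
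$$V(Y,v)=\max_x\Bigl\{u(x,v)+\delta V(Y'):\ Y'=\frac{Y+\xi(x)-rD}{\delta}\ge0\Bigr\},\qquad V(Y)=EV(Y,v).\tag{5}$$
The *recommended strategy* uses one account and follows an optimal policy for (5). By Lemma 4, $V(\cdot,v)$ is nondecreasing and $(1/\pi_{\min})$-Lipschitz. By Lemma 5,
$$V(D)\ge Tu_\tau^*-C_\tau\Lambda-O(1).\tag{6}$$

An agent could instead spread his money over many accounts, draw an overdraft on each, default, or leave for a while. None of this takes him above the value of (5).

**Theorem 2.** *Let $T$ be large and $\pi$ be near $\pi^*$. In the scrip system, whatever the others do, no strategy with any number of accounts gives a newcomer more than $V(D)$, or a founder more than $V(0)$.*

*Proof.* If the agent has open accounts with total funds $Y$, let $\Psi=V(Y)$. Silent accounts still count, and an unused free account counts as open with balance 0. If he has no account, let $\Psi=V(0)-K'$. Since $\Psi$ is bounded, it suffices to show that it is at least the expectation of
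$$X=(\text{utility less spending in this round})+\delta\cdot(\text{next value of }\Psi).$$

Let $u^0(v)=\max\{u(x,v):\xi(x)\ge0\}$ and $G(v)=V(0,v)-\delta V(0)-u^0(v)$. Raising earnings from a nonnegative level to $rD$ costs at most $rK'$, so $G\ge-rK'$. Also $G=O(1)$, because $V$ is Lipschitz.

Suppose the agent opens $a$ accounts in this round. If one of his accounts survives, his next funds are at most $(Y+aD+\xi(x)-rD)/\delta$, where $Y=0$ if he began with none. Hence
$$X\le V(Y+aD,v)-aK\le V(Y,v)-2aK'.$$
If none survives, he receives no service from the system, so $\xi(x)\ge0$ and
$$X\le u^0(v)+\delta(V(0)-K')=V(0,v)-G(v)-\delta K'\le V(0,v).$$
If he began with an account, both cases give $X\le V(Y,v)$, as required.

If he began with none, the first case needs $a\ge1$, so
$$X\le V(0,v)-K'+\max\{-K',\,rK'-G(v)\}.$$
It remains to show that the maximum has nonpositive mean. By (1), $u^0\le u(x^*,v)+p\xi(x^*)$. The inequality is strict for almost every $v$ with $\xi(x^*(v))<0$, so $Eu^0\le u_\tau^*-c$. By (6), $rV(0)\ge u_\tau^*-O(T^{-1/2})$. So $EG=rV(0)-Eu^0$ is bounded away from zero. As $G$ is bounded, there is a constant $c'>0$ such that $G\ge2c'$ with probability at least $c'$. For large $T$, the mean of the maximum is therefore at most $2rK'-c'\min(K',c')$, which is nonpositive because $K'\le\sqrt T$. ∎

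It remains to see that orders can be filled. The interest rate ensures that every agent who follows the recommendation supplies, in expectation, at least as much value as he orders. With several services, the prices must also balance each service separately. Here the term $M^2/T$ in (4) shows that a very small adjustment of $\pi^*$ is enough.

**Theorem 3.** *In the model of Section 2, let $T$ be large, $n\ge T^9$, and $K\in[0,\infty]$. There are prices $\pi=\pi^*+O(T^{-1/2})$ at which the recommended strategies form an $\epsilon$-equilibrium of the scrip system, with*
$$\epsilon=O(T^2\ln n/\sqrt n)\le T^{-2},$$
*and have welfare $Tu^*-C\Lambda+O(1)$. With one service we can take $\pi=1$, and every newcomer of type $\tau$ has payoff $Tu^*_\tau-C_\tau\Lambda+O(1)$.*

*Proof.* Fix $\pi$ near $\pi^*$ and a type. The optimal policy for (5), started at $Y_0=D$, is a plan with no expenses and no regret. It is admissible because $W_t=V(Y_t)\ge V(D)-K'$. Also,
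$$\sum_{i<t}\delta^i\xi(x_i)=\delta^t(Y_t-D)\ge-\delta^tD,\tag{7}$$
so $B\ge0$. Comparing (3) and (4) with (6) gives
$$V(D)=Tu^*_\tau(\pi)-C_\tau(\pi)\Lambda+O(1),\qquad B=O(1),\qquad M=O(\sqrt T).\tag{8}$$

Let $z^T(\pi)$ be the mean net supply that agents choose in the steady state, in which a fraction $f_\tau r\delta^t$ have type $\tau$ and age $t$. By (2) and (8), $z^T(\pi)=z(\pi)+O(T^{-1/2})$. By Lemma 4, $z^T$ is continuous. Since $B\ge0$ for every type, $\pi\cdot z^T(\pi)\ge0$.

We claim that $z^T(\pi)\ge0$ for some $\pi=\pi^*+O(T^{-1/2})$. For $m=1$, take $\pi=1$. Otherwise fix $\pi_m=\pi^*_m$, use a tilde for the first $m-1$ coordinates, and let $Q$ be the Jacobian in Definition 2. The densities are Lipschitz and $\kappa_\tau>0$, so $z$ has a Lipschitz derivative near $\pi^*$. Therefore
$$\tilde\pi-Q^{-1}\tilde z^T(\pi)=\tilde\pi^*+O\bigl(|\tilde\pi-\tilde\pi^*|^2+T^{-1/2}\bigr).$$
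The left side maps a ball of radius $O(T^{-1/2})$ about $\tilde\pi^*$ into itself. By Brouwer's theorem it has a fixed point. There $\tilde z^T=0$, and so $z^T_m\ge0$. We use these prices.

Under the recommended strategies, shortages do not affect balances. The pair (type, funds) in each seat is thus a Markov chain, independent of the other seats. Order states of the same type by their funds. By Lemma 4 the chain is monotone. Its type always has distribution $f$, and it starts with zero funds, so its distribution increases stochastically from round to round. By Lemma 4 again, the mean net supply of each service decreases from round to round. Its limit is $z^T\ge0$, so it is nonnegative in every round.

The expected total shortage in a round is therefore $O(\sqrt n)$, which is $O(n^{-1/2})$ per seat. Conditioning on the arrival of a given type in a given seat and round multiplies this by $O(T)$. So a newcomer's expected loss to shortage at age $t$ is $O(\min(T/\sqrt n,\delta^t))$, and the same bound holds for a founder. The sum over $t$ is $\epsilon=O(T^2\ln n/\sqrt n)$. By Theorem 2, the profile is an $\epsilon$-equilibrium in which every newcomer gets between $V(D)-\epsilon$ and $V(D)$.

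With (8), this proves the theorem for $m=1$. In general, the envelope theorem applied to $u^*_\tau(\pi)=\min_pE\max_x(u+p\xi)$ gives $\nabla u^*_\tau=p_\tau z_\tau$, which is Lipschitz. The gradient of $\sum_\tau\omega_\tau u_\tau^*$ at $\pi^*$ is thus proportional to $z(\pi^*)=0$, and so $T\sum_\tau\omega_\tau u^*_\tau(\pi)=Tu^*+O(1)$. Since $C_\tau$ is Lipschitz in $\pi$, replacing $C_\tau(\pi)$ by $C_\tau(\pi^*)$ in (8) costs only $O(T^{-1/2}\ln T)$. ∎

Theorems 1 and 3 together tell a designer what an identity check is worth. A constant cost $K$ recovers only a constant amount of welfare. A cost $K=T^a$, for $0\le a\le1/2$, removes a fraction $2a$ of the logarithmic loss. A cost of $\sqrt T$ is as good as unforgeable identities, up to a constant. With one service, the designer needs to know only $T$ and $K$.

## 5 Collusion

Kash, Friedman, and Halpern [12] observed that a colluding group behaves like one agent, and that its gains need not come at the expense of others. We can make this exact for a *coalition* of $J$ agents of one type who arrive and depart together. The members have independent draws, share their information and accounts, may serve one another, and maximize their total payoff. Such a coalition is simply a new type, with $Jd$ items, that occupies one seat.

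**Corollary 1.** *Suppose there is one service, and the population includes finitely many kinds of coalitions, of fixed sizes. Let $T$ be large and $n\ge T^9$. In the equilibrium of Theorem 3, an entering coalition of $J$ agents of type $\tau$ has payoff*
$$Tu^*_\tau-\frac{C_\tau}{J}\Lambda+O(1)$$
*per member. The payoff of an agent who does not collude is within $\epsilon$ of a number that does not depend on who else colludes. No $T^{-2}$-equilibrium of any mechanism has welfare higher by more than $O(1)$ in this population.*

*Proof.* The coalition's density is a product of positive Lipschitz densities, so it is a type in our sense. It has the same $p$ as its members, while its $u^*_\tau$, $\sigma^2$, and $\kappa$ are each multiplied by $J$. Its constant $\sigma^2/2\kappa$ is therefore still $C_\tau$, and Theorem 3 gives the first claim. The second holds because (5) does not involve the population. The third follows from Theorems 1 and 3. ∎

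It matters that the members depart together. Interest is financed by abandoned balances, and a group that inherits its members' accounts would collect interest without ever abandoning them. Our results do not cover such groups.

## 6 Conclusion

In a large open system with smoothly distributed private values, sybils cost an amount that is logarithmic in an agent's lifetime, and scrip loses only a constant more than this. Reputations, probation, entry puzzles, and elaborate loan schemes have almost nothing to add. The same kind of system works for every identity cost, with an overdraft set to match.

No new solution concept was needed to reach this conclusion. Sybils are part of each agent's strategy, and coalitions are part of the population. The second choice avoids the difficulty, raised in [12], that concepts which forbid profitable collusion reject systems in which collusion is harmless.

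Several questions remain. The requirement $n\ge T^9$ is probably far from necessary. We have shown that scrip has a nearly optimal equilibrium, but not that all its equilibria are good. We also do not know the cost of sybils when values persist over time, when agents differ in their expected lifetimes, or when they can foresee their departure and sell their accounts.

## A Using a Logarithmic Potential

This section explains the lemmas informally; the proofs are in Appendix B. The bound rests on three facts.

1. Making an agent earn an extra $b$ dollars per round wastes about $b^2/2\kappa$ (Lemma 1).
2. A nearly efficient rule is incentive compatible only if the agent's future utility changes by about $p$ for each dollar he earns. Measured in dollars, his future utility therefore has variance about $\sigma^2$ per round (Lemma 2).
3. Whitewashing puts a floor under his future utility.

Let $y$ be the distance to the floor. Away from the largest scales, the cheapest way to keep $y$ positive is to give it drift $\sigma^2/y$. This is the classical drift of Brownian motion conditioned to stay positive. It wastes $\sigma^4/(2\kappa y^2)$ per round, while $\ln y$ grows by $\sigma^2/(2y^2)$ per round. Each unit of $\ln y$ thus costs $\sigma^2/\kappa=2C_\tau$. A newcomer starts at $y\approx1+K$ and reaches $y\approx\sqrt T$ in a typical lifetime, for a total of about $C_\tau\Lambda$.

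Lemma 3 turns this into a bound on all plans. It adds two bounded corrections to the logarithm, which absorb the errors at small and large $y$. Lemma 5 shows that an agent with a scrip account can apply the same drift to his own funds.

## B Technical Appendix

Throughout, a type is fixed, $\pi$ is near $\pi^*$, $T$ is large, and $A=\sigma^2/\kappa=2C_\tau$.

**Lemma 1.** *(a) For every rule $x(v)$ and all sufficiently small $\Delta\ge0$,*
$$\ell-\Delta b\ge c\rho^2-\tfrac12\kappa\Delta^2-O(\Delta^3).$$
*(b) For every $b$ sufficiently close to 0, some threshold rule has mean earnings $b$, variance of earnings $\sigma^2+O(|b|)$, and mean waste $b^2/2\kappa+O(|b|^3)$.*

*Proof.* We have $\ell-\Delta b=E\sum_j(v_j-(p+\Delta)q_j)(x_j-x_j^*)$. When $v_j<pq_j$, term $j$ is at least $(pq_j-v_j)(1-x_j)$. Since $\varphi_j$ is bounded, this case contributes at least $c(E[x_j^*(1-x_j)])^2$. When $v_j\ge pq_j$, the term is at least $-((p+\Delta)q_j-v_j)_+$. This case contributes at least $-\frac12\varphi_j(pq_j)q_j^2\Delta^2-O(\Delta^3)$. Summing over $j$ gives (a).

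For $\Delta$ of either sign, the rule $x^{p+\Delta}$ has $b=\kappa\Delta+O(\Delta^2)$ and $\ell=\frac12\kappa\Delta^2+O(|\Delta|^3)$. It differs from $x^*$ with probability $O(|\Delta|)$. As $b$ is continuous in $\Delta$, this gives (b). ∎

**Lemma 2.** *Let $x(v)$ be a rule, and let $w$ and $R$ be bounded functions such that*
$$u(x(v'),v)+w(v')\le u(x(v),v)+w(v)+R(v)$$
*for all $v,v'$ in a set $\Omega$ of probability one. Put $e=\ell+ER$ and $\theta=1/(d+2)$. Then there is a function $\hat w$ on $\Omega$ such that $w\le\hat w\le w+R$, $\sup\hat w-\inf\hat w=O(1)$, and*
$$\operatorname{Var}\hat w\ge p^2\sigma^2-O(e^\theta).$$

*Proof.* Taking $v'=v$ shows that $R\ge0$ on $\Omega$. Let $\gamma(v)=w(v)-p\xi(x(v))$ and $\bar\gamma=\sup_\Omega\gamma$. By (1),
$$\gamma(v')-\gamma(v)\le\lambda(x(v'),v)+R(v).\tag{9}$$
Thus $\hat\gamma=\min(\gamma+R,\bar\gamma)$ lies in $[\bar\gamma-d,\bar\gamma]$. The function $\hat w=\hat\gamma+p\xi(x(\cdot))$ has the first two properties.

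The variance bound is trivial unless $e$ is small. Take any small $s>0$ with $s\ge e^\theta$. The hyperplanes $v_j=pq_j$ divide the cube into $2^d$ regions, on each of which $x^*$ is constant. In each region, the points with $s<|v_j-pq_j|<2s$ for all $j$ have probability at least $cs^d$. So one of them, $v^\circ\in\Omega$, has
$$\lambda(x(v^\circ),v^\circ)+R(v^\circ)\le e/(cs^d)=O(s^2).$$
It follows that $\|x(v^\circ)-x^*(v^\circ)\|_1=O(s)$.

Every outcome has waste $O(s)$ at $v^\circ$, so (9) with $v=v^\circ$ gives $\bar\gamma\le\gamma(v^\circ)+O(s)$. The outcome $x(v^\circ)$ has waste $O(s)$ throughout the region, so (9) with $v'=v^\circ$ gives $\gamma(v)+R(v)\ge\gamma(v^\circ)-O(s)$ there. Hence $\hat\gamma=\bar\gamma-O(s)$ on all of $\Omega$.

Finally,
$$E\|x-x^*\|_1\le\ell/s+\sum_j\Pr(|v_j-pq_j|\le s)=O(s).$$
The bounded variables $\hat w-\bar\gamma$ and $p\xi(x^*)$ are therefore within $O(s)$ in $L^1$, and their variances differ by $O(s)$. Let $s$ decrease to $e^\theta$. ∎

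**Lemma 3.** *Every admissible plan satisfies $L\ge C_\tau\Lambda+cM^2/T-O(1)$.*

*Proof.* Put $\beta=M/\sqrt T$. By Cauchy–Schwarz, $\sum_t\delta^tE\rho_t^2\ge\beta^2$. Lemma 1 with $\Delta=0$ gives $\ell_t\ge c\rho_t^2$, so $L\ge c\beta^2$. This suffices if $K>\sqrt T$, so assume $K\le\sqrt T$.

We will choose a large constant $\underline y$ and a small constant $c_1\le1$. Define
$$H=\frac{c_1\sqrt T}{1+\beta},\qquad y_t=\underline y+\frac{W_t-W_0+K+1}{p}.$$
It is enough to prove that
$$L\ge A\ln(H/y_0)+c\beta^2-O(1).\tag{10}$$
Indeed, $A\ln(H/y_0)=C_\tau\Lambda-A\ln(1+\beta)+O(1)$, and $A\ln(1+\beta)\le c\beta^2/2+O(1)$. If $y_0>H/4$, then (10) follows from $L\ge c\beta^2$. So assume $y_0\le H/4$.

Let $\eta=\theta/2\le1/8$. On $[\underline y/2,H/2]$ define
$$\Phi(y)=A\Bigl(\ln\frac Hy+\frac yH-\frac{y^{-\eta}}{\eta}\Bigr),$$
and extend $\Phi$ continuously to the real line by constants. Inside the interval,
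$$g(y):=-\Phi'(y)=\frac Ay\bigl(1-\psi(y)\bigr),\qquad\text{where }\psi(y)=y^{-\eta}+y/H.$$
For large $\underline y$, $\Phi$ is nonincreasing and $\delta p$-Lipschitz on the line. On $[\underline y,H/4]$ we have $\psi\le1/2$, $y\psi'\ge-\eta\psi$, and $\Phi''\ge0$. Since $\kappa A=\sigma^2$, on this interval
$$\tfrac12\sigma^2\Phi''-\tfrac12\kappa g^2=\frac{\sigma^2A}{2y^2}\bigl(\psi(1-\psi)+y\psi'\bigr)\ge\frac{\sigma^2A}{8}\Bigl(y^{-2-\eta}+\frac1{yH}\Bigr).\tag{11}$$

Fix a history with $y=y_t\in[\underline y,H/4]$. Drop the subscript $t$, write $y'=y_{t+1}$, and let $\bar k$ and $\bar R$ be the means of $k$ and $R$ over the current draw. Up to (12), implied constants do not depend on $\underline y$ or $c_1$.

The expression defining regret is Lipschitz in $v$, uniformly in $v'$. Considering a countable dense set of $v$ shows that the hypothesis of Lemma 2 holds on a set of probability one. Take $\hat w$ from that lemma and put $Z=(\hat w-E\hat w)/(\delta p)$. Then $EZ=0$, $Z=O(1)$, and $\operatorname{Var}Z\ge\sigma^2-O(e^\theta)$, where $e=\ell+\bar R$.

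By (2), $W=u_\tau^*-\ell-pb+Ew$. Together with (3), this gives
$$Ew-\delta W=pb+\ell+r(W-W_0)-r(L+pB)\le pb+\ell+rpy+rpM.$$
Let $\mu=(b+\ell/p+ry+rM)/\delta$, which is $O(1)$. Since $\delta p(y'-y)=w+k-\delta W$ and $w\le\hat w\le w+R$,
$$y'\le y+\mu+Z+\frac{k+\bar R}{\delta p}.$$

For large $\underline y$, the point $y+\mu+Z$ lies in $[y/2,2y]$, where $\Phi''=O(y^{-2})$ and $\Phi'''=O(y^{-3})$. Monotonicity, the Lipschitz bound, and Taylor's theorem give
$$E\Phi(y')\ge\Phi(y)-g\mu+\tfrac12\sigma^2\Phi''(y)-O(e^\theta y^{-2}+y^{-3})-\bar k-\bar R.$$
Considering $e\le1/y$ and $e>1/y$ separately shows that $e^\theta y^{-2}\le y^{-2-\theta}+e/y$. Since $g=O(1/y)$, we obtain
$$\ell+\bar k+\delta E\Phi(y')-\Phi(y)\ge\bigl(1-O(1/y)\bigr)\ell-gb+\tfrac12\sigma^2\Phi''-O\Bigl(y^{-2-\theta}+r(1+|\Phi(y)|)+\frac{rM}y+\bar R\Bigr).$$

By Lemma 1(a), with $\Delta=g/(1-O(1/y))$, the first two terms on the right total at least $c\rho^2-\frac12\kappa g^2-O(y^{-3})$. Next, $r\le c_1^2/H^2$, $rM\le c_1/H$, and $1+|\Phi(y)|=O(H/y)$. So the error terms involving $r$ total $O(c_1/(yH))$. If $c_1$ is small and $\underline y$ is large, the right side of (11) exceeds all the errors except $O(\bar R)$. Fixing these two constants, we have
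$$\ell+\bar k+\delta E\Phi(y')-\Phi(y)\ge c\rho^2-O(\bar R).\tag{12}$$

Let $\nu$ be the first age at which $y_t\notin[\underline y,H/4]$, or $\bar t$ if that is earlier. Sum (12) with weights $\delta^t$ over $t<\nu$, and use $\ell_t\ge c\rho_t^2$ for $t\ge\nu$. This yields
$$L\ge\Phi(y_0)-E[\delta^\nu\Phi(y_\nu)]+c\beta^2-O(\bar t\,T^{-4/3}).$$
We have $\Phi=O(1)$ above $H/4$, and $\Phi=O(\ln T)$ everywhere. If $y_t<\underline y$ then $W_0-K-W_t>1$, so admissibility gives $\delta^t\Pr(y_t<\underline y)\le T^{-4/3}$. Hence
$$E[\delta^\nu\Phi(y_\nu)]\le O(1)+O(\ln T)\bigl(\delta^{\bar t}+\bar t\,T^{-4/3}\bigr)=O(1).$$
Since $\Phi(y_0)=A\ln(H/y_0)+O(1)$, this proves (10). ∎

**Lemma 4.** *In problem (5), $V$ and each $V(\cdot,v)$ are bounded, nondecreasing, concave, and $(1/\pi_{\min})$-Lipschitz. For almost every $v$, the optimal $x$ is unique for every $Y$, each $x_j$ is nonincreasing in $Y$, and $Y'$ is nondecreasing in $Y$. Starting from $Y_0=D$, the sum $\sum_t\delta^tEx_t$ is continuous in $\pi$.*

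*Proof.* The outcome $x=\mathbf 1$ earns at least $\pi_{\min}>rD$, so it satisfies the constraint strictly. The feasible set is therefore nonempty and continuous in $(\pi,Y)$. The operator in (5) is a contraction on bounded continuous functions of $(\pi,Y)$, and it preserves monotonicity and concavity in $Y$.

It also preserves the Lipschitz bound, for each $v$. Suppose $x$ is optimal at funds $Y+s$. At funds $Y$, raise coordinates of $x$ so as to increase earnings by the least amount $s'\le s$ that makes it feasible. This costs at most $s'/\pi_{\min}$ now, and at most $(s-s')/\pi_{\min}$ in discounted future value.

The greatest utility $U_v(\xi)$ obtainable with earnings $\xi$ is found by raising the $x_j$ in increasing order of $v_j/q_j$. It is concave and piecewise linear, with slopes $-v_j/q_j$. Discard those $v$ for which two of the ratios $v_j/q_j$ coincide, or one of them is the slope of an affine piece of $V$. There are countably many such slopes, so this is a null set. For the remaining $v$, the function
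$$U_v(\xi)+\delta V\bigl((Y+\xi-rD)/\delta\bigr)$$
has a unique maximizer, which determines $x$. This function is a concave function of $\xi$ plus a concave function of $Y+\xi$. So the optimal $\xi$ is nonincreasing in $Y$, and $Y+\xi$ is nondecreasing. Each $x_j$ is nondecreasing in $\xi$.

Fix $\pi$. By Berge's maximum theorem, uniqueness, and induction on $t$, both $x_t$ and $Y_t$ are continuous at $\pi$ for almost every sequence of draws. The last claim follows by dominated convergence. ∎

**Lemma 5.** $V(D)\ge Tu_\tau^*-C_\tau\Lambda-O(1)$.

*Proof.* Choose a large constant $\underline Y$ and a small constant $c_0$. Starting from $Y_0=D=O(\sqrt T)$, use the following policy.

- In a *low* round, where $Y<\underline Y$, take $x=\mathbf 1$.
- In a *middle* round, where $\underline Y\le Y\le c_0T$, use the rule of Lemma 1(b) with $b=\sigma^2/Y-r(Y-D)$.
- From the first age $\nu$ at which $Y>c_0T$, take $x=x^0$ forever.

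The policy is feasible, and the choice of constants makes $|b|$ as small as we wish. Before $\nu$, the increment $I=Y'-Y=(\xi+r(Y-D))/\delta$ is $O(1)$. In a low round it is at least $\pi_{\min}/2$. In a middle round $r\le1/Y$, so
$$EI=\frac{\sigma^2}{\delta Y},\qquad EI^2=\frac{\sigma^2}{\delta}\bigl(1+O(|b|+1/Y)\bigr).\tag{13}$$

Define $Y_t$ as though the agent never departs. Let $N$ be the smaller of $\nu$ and his lifetime, so that $EN\le T$. For each function $\phi$ used below, $E\phi(Y_N)-\phi(D)$ is the expected sum over $t<N$ of the conditional mean increments of $\phi$.

First take $\phi=-(1+Y)^{-1/2}$. By (13) and Taylor's theorem, its mean increment in a middle round is at least $\frac{\sigma^2}{16}(1+Y)^{-5/2}$, once the constants are suitably chosen. In a low round its increment is at least a positive constant. Since $\phi$ is bounded,
$$E\sum_{t<N}(1+Y_t)^{-5/2}=O(1).\tag{14}$$
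In particular, the expected number of low rounds is $O(1)$.

Next take $\phi=Y^2$, whose mean increment is $O(1)$. Then $EY_{\min(t,\nu)}^2\le D^2+O(t)$, and so
$$EY_N^2=O(T),\qquad E\sum_{t<N}Y_t^2=O(T^2).\tag{15}$$
Taking $\phi=Y$ and using (15) gives
$$E\sum_{t<N,\ \text{middle}}1/Y_t=O(\sqrt T).\tag{16}$$

Finally take $\phi=\ln(1+Y)$, and put $\alpha=r|Y-D|$. Its increment is positive in a low round. In a middle round, (13) and Lemma 1(b) give
$$E[\phi(Y')-\phi(Y)]\ge\frac{\sigma^2}{2Y^2}-O\bigl(Y^{-3}+\alpha/Y^2\bigr),\qquad \ell\le A\,\frac{\sigma^2}{2Y^2}+O\bigl(Y^{-3}+\alpha/Y+\alpha^2\bigr).$$
We have $\alpha/Y\le r+rD/Y$ and $\alpha^2\le r^2(Y^2+D^2)$. By (14)–(16), the error terms therefore have expected sum $O(1)$. By Jensen's inequality and (15),
$$E\sum_{t<N}\ell_t\le A\,E\ln\frac{1+Y_N}{1+D}+O(1)\le A\ln\frac{\sqrt T}{1+D}+O(1)=C_\tau\Lambda+O(1).$$

By (2) and the identity in (7), the payoff of the policy is
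$$Tu_\tau^*(1-E\delta^\nu)-E\sum_{t<N}\ell_t-pE[\delta^\nu(Y_\nu-D)],$$
where the terms containing $\delta^\nu$ are zero if $\nu=\infty$. Here $E\delta^\nu$ is the probability that the agent is still present at age $\nu$. It is at most $\Pr(Y_N>c_0T)$, which is $O(1/T)$ by (15). Since $Y_\nu=O(T)$, the payoff is at least $Tu_\tau^*-C_\tau\Lambda-O(1)$. ∎
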